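\documentclass{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Redundancy Two]{Redundancy Two for Phase (State) Retrieval Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much redundancy a frame needs in order to recover every quantum state of an infinite dimensional Hilbert space from intensity measurements. Over the real or the complex field, a unit norm tight frame with this property exists if and only if its frame bound is at least $2$, and then the generic frame has the property. In particular, complex phase retrieval is possible with half of the redundancy that is necessary in large finite dimensions. At the critical bound $2$, operators of the Schatten $p$-class can be recovered exactly when $p<2$. Below it, two states of explicitly bounded rank always have the same measurements. We also treat continuous frames over measure spaces with unequal atoms. Furthermore, we show that two near-Riesz bases never do complex phase retrieval, while an orthonormal basis together with a suitable frame of redundancy $1+\varepsilon$ does.
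\end{abstract}

\maketitle

\section{Introduction}

Frames go back to the work of Duffin and Schaeffer \cite{DS}, and their continuous version, indexed by a measure space, is due to Ali, Antoine and Gazeau \cite{AAG} and to Kaiser \cite{Kai}. A Parseval frame $F$ can be read as a quantum measurement, in which a state $\rho$ produces the outcome density $\langle\rho F(x),F(x)\rangle$. Recovering the pure states from these intensities is the phase retrieval problem. Recovering all states, which we call state retrieval, is known in physics as informational completeness \cite{Pru}.

In finite dimensions the cost of both tasks is well understood. A unit norm tight frame of $N$ vectors in dimension $n$ has frame bound $N/n$, and this bound is called its redundancy. Balan, Casazza and Edidin \cite{BCE} showed that real phase retrieval needs $2n-1$ vectors. In $\mathbb C^n$, generic families of $4n-4$ vectors do phase retrieval by Conca, Edidin, Hering and Vinzant \cite{CEHV}, and $4n-O(\log n)$ vectors are necessary by Heinosaari, Mazzarella and Wolf \cite{HMW}. Thus complex phase retrieval costs redundancy $4-o(1)$. State retrieval needs $n^2$ vectors, so its redundancy tends to infinity with $n$.

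Much less is known in infinite dimensions. Phase retrieval by frames is never stable there \cite{CCD, AG}, but injectivity is possible. Botelho-Andrade, Casazza, Cheng and Tran \cite{BCCT} characterized and constructed frames whose intensities determine operators. In \cite{BCCHT}, real phase retrieval is done with three Riesz sequences, and it is asked whether two Riesz bases suffice. Farshchian, Kamyabi-Gol, Arabyani-Neyshaburi and Esmaeelzadeh \cite{FKAE} studied continuous frames over measure spaces in which the infimum $\eta$ of the positive masses is not zero, and they showed that near-Riesz bases have too little redundancy to do phase retrieval. Recently Liehr, Omer, Pineau and Taylor \cite{LOPT} proved that two observables can determine all pure states over a non-atomic measure space, and that two orthonormal bases of a complex space never do. To our knowledge, the amount of redundancy that is really needed has not been determined. The question has content only when the norms of the frame vectors are bounded below, since any number of very short vectors can be added to an orthonormal basis at almost no cost. For unit norm Parseval frames this restriction is exactly the condition $\eta>0$ of \cite{FKAE}.

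We show that the critical redundancy for state retrieval is $2$, over both fields. More precisely, a unit norm tight frame with bound $A$ that determines all self-adjoint operators in the Schatten $p$-class exists if and only if
\[
A>2,\qquad\text{or}\qquad A=2\ \text{ and }\ p<2 .
\]
In these cases the generic such frame, in the sense of Baire category, determines them (Theorem \ref{main}). In particular, complex phase retrieval can be done with redundancy $2$, so the finite dimensional barrier at $4$ does not persist. For $A<2$ every frame confuses two states of rank $O(1/(2-A))$. For a general measure space with $\eta>0$, state retrieval by a unit norm Parseval frame is possible exactly when there are infinitely many atoms, their masses are less than $1$, and the lower limit of the masses is at most $1/2$ (Theorem \ref{spaces}). We also extend the obstruction of \cite{FKAE} in the complex case from one near-Riesz basis to two, which answers the complex form of the question in \cite{BCCHT}, and we show that this extension is optimal (Theorems \ref{tworiesz} and \ref{oneplus}).

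The construction rests on norm retrieval. The intensities of a finite frame determine the quadratic form of its frame operator, and a telescoping sum of such forms isolates the intensity in a direction on which the frame puts almost no weight. The general plan of recovering the intensities of a dense sequence of directions as limits of linear combinations of the data is also used in \cite{LOPT}. The lower bound for states of bounded rank uses a degree argument modelled on the topological Hall theorem of Aharoni and Haxell \cite{AH}. We do not determine the exact threshold for pure states alone. In the complex case our results place it between $4/3$ and $2$.

The paper has five sections. Section 2 fixes the notation and describes generic Parseval frames with prescribed norms. Section 3 constructs phase and state retrieval frames of redundancy $2$. Section 4 proves the matching obstructions and the two characterizations. Section 5 deals with near-Riesz bases.

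\section{Continuous Frames}

Throughout, $H$ is a separable infinite dimensional Hilbert space over $\mathbb F=\mathbb R$ or $\mathbb C$, we put $\beta=\dim_{\mathbb R}\mathbb F$, and $(X,\mu)$ is a $\sigma$-finite measure space. We write $uv^*$ for the operator $h\mapsto\langle h,v\rangle u$. For $1\le p<\infty$, let $\mathcal S_p$ be the real space of self-adjoint operators in the Schatten $p$-class, with norm $\|\cdot\|_p$ and distance $\dist_p$. Let $\mathcal S_\infty$ be the space of all bounded self-adjoint operators. A state is a positive operator of trace one.

\begin{definition}
A weakly measurable map $F:X\to H$ is a \emph{Parseval frame} if $\int_X|\langle h,F(x)\rangle|^2\,d\mu(x)=\|h\|^2$ for all $h\in H$. It is \emph{unit norm} if $\|F(x)\|=1$ almost everywhere. We say that $F$
\begin{itemize}
\item[1.] does \emph{phase retrieval} if the function $|\langle h,F(\cdot)\rangle|$ determines every $h\in H$ up to a unimodular scalar;
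\item[2.] is \emph{injective} on a real vector space $\mathcal C\subseteq\mathcal S_\infty$ if the only $T\in\mathcal C$ with $\langle TF(x),F(x)\rangle=0$ almost everywhere is $T=0$;
\item[3.] does \emph{state retrieval} if it is injective on $\mathcal S_1$.
\end{itemize}
The same three terms are used for arbitrary sequences in $H$.
\end{definition}

For a Parseval frame and $T\in\mathcal S_1$ we have $\tr T=\int_X\langle TF(x),F(x)\rangle\,d\mu(x)$. A nonzero $T\in\mathcal S_1$ with vanishing intensities is therefore a multiple of the difference of two states. So state retrieval means that distinct states have distinct intensities. Taking $T=gg^*-hh^*$ shows that it implies phase retrieval.

Following \cite{FKAE}, put
\[
\eta=\inf\{\mu(E):0<\mu(E)<\infty\}.
\]
If $\eta>0$, then up to a null set $X$ is a countable disjoint union of atoms $E_i$, and $F$ is almost everywhere constant on each of them. Put $d_i=\mu(E_i)$ and $f_i=\sqrt{d_i}\,F|_{E_i}$. In this way the unit norm Parseval frames over $(X,\mu)$ correspond to the sequences with
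\[
\sum_if_if_i^*=I,\qquad \|f_i\|^2=d_i,
\]
where the sum converges strongly, and the three properties above are preserved. When every $d_i$ equals $1/A$, the vectors $\sqrt A f_i$ form a unit norm tight frame with bound, or \emph{redundancy}, $A=1/\eta$.

We use the following classical fact \cite{Fil}.

\begin{lemma}\label{fillmore}
If $S$ is a positive operator whose rank and trace both equal $m$, then $S=\sum_{j=1}^mg_jg_j^*$ for some unit vectors $g_j$ in the range of $S$.
\end{lemma}

\begin{proof}
Work in the range of $S$. The eigenvalues have mean $1$, so there is a unit vector $h_1$ with $\langle Sh_1,h_1\rangle=1$. The compression of $S$ to $h_1^\perp$ has trace $m-1$. By induction there is an orthonormal basis $h_1,\dots,h_m$ with $\langle Sh_j,h_j\rangle=1$ for all $j$. Take $g_j=S^{1/2}h_j$.
\end{proof}

\subsection{Generic Parseval frames}

Fix a sequence $d=(d_i)_{i\ge1}$ in $(0,1)$. Let $\mathcal B(d)$ be the set of sequences $(f_i)$ in $H$ with $\|f_i\|^2=d_i$ and $\sum_if_if_i^*\le I$. It is closed in $H^{\mathbb N}$ with the product of the norm topologies, so it is completely metrizable. Let $\mathcal P(d)\subseteq\mathcal B(d)$ be the set of Parseval frames. A property is \emph{generic} in $\mathcal P(d)$ if it holds on a dense $G_\delta$ subset.

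Fix an orthonormal basis $(e_k)$ of $H$, and let $H_0$ be its linear span. Once finitely many vectors of $H_0$ have been chosen, all but finitely many $e_k$ are orthogonal to them. We call such $e_k$ \emph{fresh}. A \emph{partial frame} is a finite sequence $f_1,\dots,f_n$ in $H_0$ with $\|f_i\|^2=d_i$ whose frame operator $S=\sum_{i\le n}f_if_i^*$ satisfies $\|S\|<1$. Every partial frame can be continued to an element of $\mathcal B(d)$, by taking each further $f_i$ to be $\sqrt{d_i}$ times a fresh basis vector.

\begin{lemma}\label{dense}
Let $\mathcal U\subseteq\mathcal B(d)$. If every partial frame can be continued to an element of $\mathcal U$, then $\mathcal U$ is dense.
\end{lemma}

\begin{proof}
Let $(f_i)\in\mathcal B(d)$ and $n\ge1$. It suffices to approximate $f_1,\dots,f_n$ by a partial frame. Choose orthonormal vectors $h_1,\dots,h_n$ orthogonal to $f_1,\dots,f_n$, and for small $\delta>0$ put
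\[
f_i'=\sqrt{1-\delta}\,f_i+\sqrt{\delta d_i}\,h_i .
\]
Then $\|f_i'\|^2=d_i$. If $G$ is the Gram matrix of $f_1,\dots,f_n$, the new Gram matrix is $(1-\delta)G+\delta\operatorname{diag}(d_1,\dots,d_n)$, which has norm less than $1$. This strict inequality persists when the $f_i'$ are replaced by sufficiently close vectors of $H_0$ with the same norms.
\end{proof}

The next result is a generic form of the divergent case of Kadison's carpenter's theorem \cite{Kad}.

\begin{proposition}\label{carpenter}
If $\sum_id_i(1-d_i)=\infty$, then $\mathcal P(d)$ is a dense $G_\delta$ subset of $\mathcal B(d)$.
\end{proposition}

\begin{proof}
For $0\ne x\in H_0$ and $\delta>0$, the condition
\begin{equation}\label{almost}
\sum_i|\langle x,f_i\rangle|^2>\|x\|^2-\delta
\end{equation}
defines an open subset of $\mathcal B(d)$, and $\mathcal P(d)$ is a countable intersection of such sets. By Baire's theorem it suffices to show that each of them is dense.

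Let $f_1,\dots,f_n$ be a partial frame with frame operator $S$. Then $R=I-S$ is positive and invertible. The vector $a=\langle Rx,x\rangle^{-1/2}Rx$ lies in $H_0$ and satisfies $\|a\|\le1$ and $\langle R^{-1}a,a\rangle=1$. Let $e$ be a basis vector orthogonal to $x,f_1,\dots,f_n$. Put $s=d_{n+1}(1-d_{n+1})$ and
\[
f_{n+1}=\sqrt s\,a+\sqrt{d_{n+1}-s\|a\|^2}\;e .
\]
Then $\|f_{n+1}\|^2=d_{n+1}$ and $\langle R^{-1}f_{n+1},f_{n+1}\rangle\le s+d_{n+1}<1$. Hence $R'=R-f_{n+1}f_{n+1}^*$ is positive and invertible, so $f_1,\dots,f_{n+1}$ is a partial frame. Moreover
\[
\langle R'x,x\rangle=(1-s)\langle Rx,x\rangle .
\]
Since $\sum_id_i(1-d_i)$ diverges, finitely many such steps give a partial frame all of whose continuations satisfy \eqref{almost}. Now apply Lemma \ref{dense}.
\end{proof}

The following lemma allows us to insert a prescribed finite configuration into a partial frame.

\begin{lemma}\label{insert}
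Let $t=\liminf d_i$ and $0<\varepsilon<1$. Let $f_1,\dots,f_n$ be a partial frame whose frame operator satisfies $\|S\|<1-\varepsilon$, and let $v\in H_0$ be a unit vector. Suppose that $g_1,\dots,g_M\in H_0$ are unit vectors with
\begin{equation}\label{config}
\sum_{j=1}^Mg_jg_j^*=\varepsilon vv^*+S',
\end{equation}
where $S'$ is positive and its range lies in the span of finitely many basis vectors orthogonal to $v,f_1,\dots,f_n$. If $t\|S'\|<1$, then there is a longer partial frame that contains a nonzero multiple of every $g_j$.
\end{lemma}

\begin{proof}
Choose $t'>t$ with $t'\|S'\|<1$, and indices $n<i_1<\dots<i_M$ with $d_{i_j}\le t'$. Put $f_{i_j}=\sqrt{d_{i_j}}\,g_j$. For each remaining index $n<i<i_M$, let $f_i$ be $\sqrt{d_i}$ times a fresh basis vector. The new frame operator is at most the orthogonal direct sum of $S+\varepsilon vv^*$, of $t'S'$, and of a finite diagonal operator with entries $d_i$. Each summand has norm less than $1$.
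\end{proof}

\section{Phase Retrieval}

For a family $\mathcal G$ of vectors, let $\mathcal L(\mathcal G)$ be the real linear span of the operators $gg^*$ with $g\in\mathcal G$. The intensities of an operator $T$ on $\mathcal G$ determine $\tr(TL)$ for every $L\in\mathcal L(\mathcal G)$. Our aim is to bring a given $vv^*$ into $\mathcal L(\mathcal G)$, or close to it, while putting an arbitrarily small weight $\varepsilon$ on the direction $v$.

\begin{lemma}\label{ladder}
Let $v\in H_0$ be a unit vector and $0<\varepsilon<1$. Let $V$ be the linear span of infinitely many basis vectors orthogonal to $v$. In each of the following cases there is a finite family $\mathcal G$ of unit vectors in $H_0$ that satisfies \eqref{config} for a positive operator $S'$ with range in $V$.
\begin{itemize}
\item[(a)] Given $B>2$, we can have $\|S'\|<B$ and $vv^*\in\mathcal L(\mathcal G)$.
\item[(b)] Given $2<q<\infty$ and $\delta>0$, we can have $\|S'\|<2$ and $\dist_q(vv^*,\mathcal L(\mathcal G))<\delta$.
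\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\Pi$ be the projection onto the span of $k$ basis vectors in $V$, and put $\theta=1+(1-\varepsilon)/k$. By Lemma \ref{fillmore} there are unit vectors $g_0,\dots,g_k$ with
\begin{equation}\label{block}
\sum_{j=0}^kg_jg_j^*=\varepsilon vv^*+\theta\Pi .
\end{equation}
Let $\mathcal G$ consist of these vectors and the $k$ basis vectors. Then $\mathcal L(\mathcal G)$ contains $\Pi$, and hence $vv^*$. Also $S'=(1+\theta)\Pi$ has norm less than $B$ when $k$ is large.

(b) Choose $\alpha$ with $1<\alpha<q-1$. For $n\ge0$ put
\[
m_n=\lceil(n+1)^\alpha\rceil,\qquad J_n=1-2^{-n}\varepsilon .
\]
Thus $m_0=1$, $m_n\ge2$ for $n\ge1$, and $0<J_0<J_1<\dots<1$. Let $\Pi_0=vv^*$. For $n\ge1$ let the $\Pi_n$ be mutually orthogonal projections of rank $m_n$ with range in $V$. The positive operator
\[
S_n=\Big(1-\frac{J_n}{m_n}\Big)\Pi_n+\Big(1+\frac{J_n}{m_{n+1}}\Big)\Pi_{n+1}
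\]
has rank and trace $m_n+m_{n+1}$. By Lemma \ref{fillmore} it is the frame operator of a finite family $\mathcal G_n$ of unit vectors. Let $\mathcal G$ be the union of $\mathcal G_0,\dots,\mathcal G_{N-1}$. Its frame operator is
\[
\varepsilon\Pi_0+\sum_{n=1}^{N-1}\Big(2-\frac{J_n-J_{n-1}}{m_n}\Big)\Pi_n+\Big(1+\frac{J_{N-1}}{m_N}\Big)\Pi_N .
\]
This has the form \eqref{config} with $\|S'\|<2$.

Since $S_0,\dots,S_{N-1}\in\mathcal L(\mathcal G)$, induction gives $\Pi_0-c_n\Pi_n\in\mathcal L(\mathcal G)$ for $1\le n\le N$, where
\[
c_n=(-1)^n\prod_{k=0}^{n-1}\frac{1+J_k/m_{k+1}}{1-J_k/m_k}.
\]
As $\alpha>1$, the series $\sum1/m_k$ converges, and so
\[
|c_n|\le C:=\frac1\varepsilon\prod_{k\ge1}\frac{1+1/m_k}{1-1/m_k}<\infty .
\]
Averaging over $n$ and using the orthogonality of the $\Pi_n$, we obtain
\[
\dist_q(vv^*,\mathcal L(\mathcal G))\le\Big\|\frac1N\sum_{n=1}^Nc_n\Pi_n\Big\|_q\le\frac CN\Big(\sum_{n=1}^Nm_n\Big)^{1/q}=O\big(N^{\frac{\alpha+1}q-1}\big).
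\]
Since $\alpha+1<q$, this is less than $\delta$ for large $N$.
\end{proof}

We can now prove the existence part of our results.

\begin{theorem}\label{generic}
Let $d_i\in(0,1)$ satisfy $\sum_id_i(1-d_i)=\infty$, and put $t=\liminf d_i$.
\begin{itemize}
\item[(a)] If $t<1/2$, the generic frame in $\mathcal P(d)$ is injective on $\mathcal S_\infty$.
\item[(b)] If $t\le1/2$, the generic frame in $\mathcal P(d)$ is injective on $\mathcal S_p$ for every $p<2$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a) put $q=1$, and in case (b) fix $q\in(2,\infty)$. For a unit vector $v\in H_0$ and $\delta>0$, let
\[
\mathcal U(v,q,\delta)=\{f\in\mathcal B(d):\dist_q(vv^*,\mathcal L(f))<\delta\}.
\]
This set is open, since a fixed finite combination $\sum\sigma_if_if_i^*$ depends continuously on $f$.

Given a partial frame with frame operator $S$, choose $0<\varepsilon<1-\|S\|$. Apply Lemma \ref{ladder} with $V$ spanned by the fresh basis vectors. In case (a) we use part (a) with a number $B>2$ such that $tB<1$, and in case (b) we use part (b). In both cases $t\|S'\|<1$. By Lemma \ref{insert} the partial frame can be continued to an element of $\mathcal U(v,q,\delta)$. So this set is dense by Lemma \ref{dense}.

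Let $v$ run through a countable set of unit vectors of $H_0$ that is dense in the unit sphere, and let $\delta=1,1/2,1/3,\dots$. By Baire's theorem and Proposition \ref{carpenter}, the generic $f\in\mathcal P(d)$ lies in all the sets $\mathcal U(v,q,\delta)$. Let $p$ be the exponent conjugate to $q$, and suppose that $T\in\mathcal S_p$ satisfies $\langle Tf_i,f_i\rangle=0$ for all $i$. Then $\tr(TL)=0$ for all $L\in\mathcal L(f)$, and H\"older's inequality gives
\[
|\langle Tv,v\rangle|\le\|T\|_p\,\dist_q(vv^*,\mathcal L(f))=0
\]
for a dense set of unit vectors $v$. Hence $T=0$. This proves (a). For (b), intersect over a sequence of exponents $q$ decreasing to $2$, and use that $\mathcal S_p$ increases with $p$.
\end{proof}

Taking all $d_i$ equal gives the following consequence.

\begin{corollary}\label{phase}
For every $A\ge2$, the generic unit norm tight frame with bound $A$ in a real or complex infinite dimensional Hilbert space does state retrieval, and hence phase retrieval.
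\end{corollary}

\begin{remark}
No stability is asserted here. Phase retrieval by these frames is not Lipschitz stable, and it can be destroyed by arbitrarily small perturbations \cite{CCD, FKAE}.
\end{remark}

\section{State Retrieval}

In this section we show that the constant $1/2$ and the exponent $2$ in Theorem \ref{generic} are both sharp. We begin with an interpolation result. When the frame vectors are long enough, any summable sequence is the sequence of intensities of an operator of bounded rank. The proof builds a map on a simplicial sphere one face at a time, as in \cite{AH}.

\begin{proposition}\label{interpolation}
Let $(f_i)$ be a finite or countable family with $\sum_if_if_i^*\le I$ and $\|f_i\|^2\ge\gamma$ for all $i$. Let $r\ge1$ be an integer with
\[
c:=2\gamma-1-\frac1{\beta r}>0 .
\]
Then for every real sequence $b\in\ell^1$ there are positive operators $\rho_1,\rho_2$ of rank at most $r$ such that
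\[
\langle(\rho_1-\rho_2)f_i,f_i\rangle=b_i\quad\text{for all }i,\qquad \tr\rho_1+\tr\rho_2\le\|b\|_1/c .
\]
\end{proposition}

\begin{proof}
Suppose first that there are $n<\infty$ vectors, and let $V$ be their span. Regard $V^{2r}$ as a real Euclidean space, with points $z=(x_1,\dots,x_r,y_1,\dots,y_r)$. Define $\mathcal M:V^{2r}\to\mathbb R^n$ by
\[
\mathcal M(z)_i=\sum_{l=1}^r\big(|\langle x_l,f_i\rangle|^2-|\langle y_l,f_i\rangle|^2\big).
\]
We look for $z$ with $\mathcal M(z)=b$ and $\|z\|^2\le\|b\|_1/c$. Then $\rho_1=\sum x_lx_l^*$ and $\rho_2=\sum y_ly_l^*$ are as required.

For a nonzero $s\in\{-1,0,1\}^n$ put $S_\pm=\sum_{s_i=\pm1}f_if_i^*$ and
\begin{align*}
Q_s(z)&=2\sum_{l=1}^r\big(\langle S_+x_l,x_l\rangle+\langle S_-y_l,y_l\rangle\big),\\
\Omega_s&=\{z:\|z\|=1,\ Q_s(z)>1+c\}.
\end{align*}
Since $S_++S_-\le I$, we have $\pm(S_+-S_-)\ge2S_\pm-I$. Therefore
\begin{equation}\label{sign}
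\langle s,\mathcal M(z)\rangle\ge Q_s(z)-1>c\qquad(z\in\Omega_s).
\end{equation}

We claim that if $s$ has $k$ nonzero entries, then $\Omega_s$ is homotopy equivalent to a sphere of dimension at least $k-1$. Let $k_\pm$ be the number of entries equal to $\pm1$. Let $\nu_\pm$ be the number of eigenvalues of $S_\pm$ that exceed $(1+c)/2$. The operator $S_\pm$ has rank at most $k_\pm$, norm at most $1$, and trace at least $\gamma k_\pm$. Hence
\[
\gamma k_\pm\le\frac{1+c}2\,k_\pm+\frac{\nu_\pm}2,\qquad\text{that is,}\qquad\nu_\pm\ge\frac{k_\pm}{\beta r}.
\]
Let $W$ be the sum of the eigenspaces of the quadratic form $Q_s$ with eigenvalue greater than $1+c$. Its real dimension is $\beta r(\nu_++\nu_-)\ge k$. Shrinking the component of $z$ in $W^\perp$ does not decrease $Q_s(z)-(1+c)\|z\|^2$. After normalization this is a deformation retraction of $\Omega_s$ onto the unit sphere of $W$, which proves the claim.

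Let $\Sigma$ be the unit sphere of $\mathbb R^n$ in the $\ell^1$ norm. Its faces are the simplices $\Delta_s$ with vertices $s_i\mathbf e_i$ for $s_i\ne0$, where $(\mathbf e_i)$ is the standard basis. The face $\Delta_s$ has dimension $k-1$, and $\Delta_{s'}\subseteq\Delta_s$ implies $\Omega_{s'}\subseteq\Omega_s$. We construct a continuous map $\zeta$ on $\Sigma$ with $\zeta(\Delta_s)\subseteq\Omega_s$ for all $s$, by induction on $k$. For $k=1$ the set $\Omega_s$ is nonempty. For $k\ge2$ the map is already defined on the $(k-2)$-sphere $\partial\Delta_s$ and takes values in $\Omega_s$. By the claim it is null-homotopic in $\Omega_s$, so it extends to $\Delta_s$.

Put $g=\mathcal M\circ\zeta$. If $w\in\Sigma$ has sign vector $s$, then $\langle s,w\rangle=1$, and $\langle s,g(w)\rangle>c$ by \eqref{sign}. So $\|g(w)\|_1>c$, and the segment from $w$ to $g(w)$ misses the origin. Thus $g/\|g\|_1:\Sigma\to\Sigma$ is homotopic to the identity, and therefore onto. Given $b\ne0$, choose $w$ with $g(w)=\lambda b$ for some $\lambda>0$. Then $\lambda\|b\|_1>c$, and $z=\lambda^{-1/2}\zeta(w)$ has the required properties. For $b=0$ take $z=0$.

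If the family is infinite, solve the first $n$ equations for every $n$. The solutions are bounded in $H^{2r}$ by $(\|b\|_1/c)^{1/2}$. A weak limit of a subsequence has the same bound and solves all the equations, since each $\mathcal M(\cdot)_i$ is weakly continuous.
\end{proof}

To pass from interpolation to non-uniqueness we use that an infinite dimensional space always has room for one more long vector.

\begin{theorem}\label{lowrank}
Let $(f_i)_{i\ge1}$ be a sequence in $H$ with $\sum_if_if_i^*\le I$.
\begin{itemize}
\item[(a)] If $\inf_i\|f_i\|^2>\frac12+\frac1{2\beta r}$, then there are distinct positive operators $\rho_1,\rho_2$ of rank at most $r$ with $\langle\rho_1f_i,f_i\rangle=\langle\rho_2f_i,f_i\rangle$ for all $i$.
\item[(b)] If $\liminf\|f_i\|^2>\frac12$, then $(f_i)$ is not injective on the self-adjoint operators of finite rank.
\end{itemize}
\end{theorem}

\begin{proof}
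(a) We prove slightly more. Given a finite dimensional subspace $W$, we find $\rho_1,\rho_2$ with $\langle(\rho_1-\rho_2)u,u\rangle\ne0$ for some $u\perp W$.

Choose $\delta>0$ so that $\gamma=\inf_i\|f_i\|^2-\delta$ still exceeds $\frac12+\frac1{2\beta r}$, and choose an integer $m\ge4/\delta$. Since $\langle h,f_i\rangle\to0$ for every $h\in H$, we can choose inductively orthonormal vectors $u_1,\dots,u_m$ orthogonal to $W$ and integers $0=n_0<n_1<\dots<n_m$ with
\[
\langle u_j,f_i\rangle=0\quad(i\le n_{j-1}),\qquad|\langle u_j,f_i\rangle|\le1/m\quad(i>n_j).
\]
Each $i$ lies in at most one of the intervals $(n_{j-1},n_j]$. So the unit vector $u=m^{-1/2}\sum_ju_j$ satisfies $|\langle u,f_i\rangle|^2\le4/m\le\delta$ for all $i$.

Let $K$ be the positive square root of $I-(1-\delta)uu^*$. Put $g_0=\sqrt{1-\delta}\,u$ and $g_i=Kf_i$ for $i\ge1$. Then
\[
\sum_{i\ge0}g_ig_i^*\le(1-\delta)uu^*+K^2=I,\qquad\|g_i\|^2\ge\gamma\quad(i\ge0).
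\]
Apply Proposition \ref{interpolation} to $(g_i)_{i\ge0}$, with $b_0=1$ and $b_i=0$ for $i\ge1$. It gives positive operators $\rho_1',\rho_2'$ of rank at most $r$. The operators $\rho_1=K\rho_1'K$ and $\rho_2=K\rho_2'K$ have the same intensity at every $f_i$. Since $Ku=\sqrt\delta\,u$, we also have $\langle(\rho_1-\rho_2)u,u\rangle=\delta/(1-\delta)\ne0$.

(b) For suitable $n$ and $r$, the family $(f_i)_{i>n}$ satisfies the hypothesis of (a). Apply the statement just proved $n+1$ times, taking for $W$ the span of the ranges of the differences found so far. This gives $n+1$ linearly independent self-adjoint operators of finite rank whose intensities vanish for all $i>n$. Some nontrivial real combination of them also has vanishing intensities for $i\le n$.
\end{proof}

At the critical value a different obstruction appears. It comes from comparing the frame with its Naimark complement.

\begin{theorem}\label{endpoint}
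A Parseval frame $(f_i)$ for $H$ with $\|f_i\|^2\ge1/2$ for all $i$ is not injective on $\mathcal S_2$.
\end{theorem}

\begin{proof}
Use the analysis operator to identify $H$ with the range of an orthogonal projection $P$ on $\ell^2(\mathbb N)$, so that $f_i$ is the $i$-th column of $P$. Put $Q=I-P$ and $U=P-Q$. The diagonal entries of $U$ are nonnegative, and for every bounded operator $Z$,
\begin{equation}\label{anti}
PZP-QZQ=\tfrac12(UZ+ZU).
\end{equation}
The space $\mathcal L(f)$ consists of the operators $P\sigma P$, where $\sigma$ is a real diagonal matrix with finitely many nonzero entries. Since $|Q_{ij}|=|P_{ij}|$ for $i\ne j$ and $0\le Q_{ii}\le P_{ii}$, we have
\begin{equation}\label{naimark}
\|Q\sigma Q\|_2^2=\sum_{i,j}\sigma_i\sigma_j|Q_{ij}|^2\le\sum_{i,j}\sigma_i\sigma_j|P_{ij}|^2=\|P\sigma P\|_2^2 .
\end{equation}

Approximate two orthonormal vectors of $H$ by finitely supported ones. This gives a finite set $D\subset\mathbb N$ and a two dimensional subspace $W\subseteq\ell^2(D)$ with $\langle Ux,x\rangle\ge\frac12\|x\|^2$ for $x\in W$. The rows of $U$ are square summable. So we can choose inductively a set $E$ of $|D|+1$ indices, disjoint from $D$, with $|U_{ij}|\le1/(4|E|)$ for distinct $i,j\in E$. Then $\langle Uy,y\rangle\ge-\frac14\|y\|^2$ for $y\in\ell^2(E)$.

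Consider the operators $Z=C+C^*$, where $C$ maps $\ell^2(E)$ into $W$ and vanishes on $\ell^2(E)^\perp$. They form a real vector space of dimension at least $2|E|>|D|+|E|$. The diagonal of $UZ+ZU$ is real and vanishes outside $D\cup E$. Hence there is $C\ne0$ for which this diagonal is zero. For this choice, \eqref{anti} shows that $\tr(PZP\sigma)=\tr(QZQ\sigma)$ for all $\sigma$. By \eqref{naimark},
\begin{equation}\label{bound}
|\tr(PZP\cdot P\sigma P)|=|\tr(QZQ\cdot Q\sigma Q)|\le\|QZQ\|_2\,\|P\sigma P\|_2 .
\end{equation}
On the other hand $Z^2=CC^*+C^*C$, so \eqref{anti} also gives
\[
\|PZP\|_2^2-\|QZQ\|_2^2=\tr(UZ^2)\ge\tfrac12\|C\|_2^2-\tfrac14\|C\|_2^2>0 .
\]
If $PZP$ were a limit in $\mathcal S_2$ of operators $P\sigma P$, then \eqref{bound} would give $\|PZP\|_2\le\|QZQ\|_2$. So $\mathcal L(f)$ is not dense in the real Hilbert space $\mathcal S_2$. Any nonzero element of its orthogonal complement has vanishing intensities.
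\end{proof}

We now combine the two directions. The first theorem describes the measure spaces with $\eta>0$ that carry a unit norm Parseval frame doing state retrieval.

\begin{theorem}\label{spaces}
Let $(X,\mu)$ be a $\sigma$-finite measure space with $\eta>0$. The following are equivalent:
\begin{itemize}
\item[(a)] There are infinitely many atoms, their masses $d_i$ are all less than $1$, and $\liminf d_i\le1/2$.
\item[(b)] Some unit norm Parseval frame $F:X\to H$ is injective on $\mathcal S_p$ for every $p<2$.
\item[(c)] Some unit norm Parseval frame $F:X\to H$ does state retrieval.
\item[(d)] Some unit norm Parseval frame $F:X\to H$ is injective on the self-adjoint operators of finite rank.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$ Infinitely many $d_i$ lie in $[\eta,3/4]$, so $\sum_id_i(1-d_i)=\infty$. Apply Theorem \ref{generic}(b).

$(b)\Rightarrow(c)\Rightarrow(d)$ These follow from the inclusions between the classes of operators.

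$(d)\Rightarrow(a)$ Let $(f_i)$ be the associated sequence. It spans a dense subspace of $H$, so it is infinite, and $d_i=\|f_i\|^2\le1$. If $d_i=1$, then $f_i$ is orthogonal to every other $f_j$. In that case $f_ih^*+hf_i^*$ has vanishing intensities for each $h\perp f_i$, which contradicts (d). Finally, $\liminf d_i\le1/2$ by Theorem \ref{lowrank}(b).
\end{proof}

For atoms of equal mass the answer is complete for every Schatten class.

\begin{theorem}\label{main}
Let $H$ be a separable infinite dimensional real or complex Hilbert space, and let $A>1$ and $1\le p\le\infty$. The following are equivalent:
\begin{itemize}
\item[(a)] Either $A>2$, or $A=2$ and $p<2$.
\item[(b)] The generic unit norm tight frame with bound $A$ is injective on $\mathcal S_p$.
\item[(c)] Some unit norm tight frame with bound $A$ is injective on $\mathcal S_p$.
\end{itemize}
Moreover, if $A<2-\dfrac2{\beta r+1}$, then every unit norm tight frame with bound $A$ gives the same intensities to two distinct states of rank at most $r$.
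\end{theorem}

\begin{proof}
Divide the frame vectors by $\sqrt A$, so that $d_i=1/A$.

$(a)\Rightarrow(b)$ This is Theorem \ref{generic}.

$(b)\Rightarrow(c)$ The space $\mathcal P(d)$ is nonempty by Proposition \ref{carpenter}.

$(c)\Rightarrow(a)$ Theorem \ref{lowrank}(b) excludes $A<2$. Theorem \ref{endpoint} excludes $A=2$ when $p\ge2$.

The inequality in the last statement is equivalent to $\frac1A>\frac12+\frac1{2\beta r}$. The two operators given by Theorem \ref{lowrank}(a) have the same trace, because the frame is Parseval. This trace is not zero, because they are positive and distinct. Dividing by it gives two states.
\end{proof}

\begin{remark}
For $\mathbb F=\mathbb C$ and $r=1$, Theorem \ref{main} shows that phase retrieval is impossible when $A<4/3$. This is the range in which Bownik, Casazza, Marcus and Speegle \cite{BCMS} split such a frame into two Riesz sequences, by the methods that solved the Kadison--Singer problem. Our proof does not use those methods. Together with Corollary \ref{phase}, it places the critical redundancy for complex phase retrieval in $[4/3,2]$. We do not know whether it equals $2$.
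\end{remark}

\section{Near-Riesz Bases}

A near-Riesz basis is a frame that becomes a Riesz basis when finitely many vectors are removed \cite{Hol}. Such a frame never does phase retrieval, and \cite{FKAE} treats the continuous analogue. In a real space two orthonormal bases can already do phase retrieval, since the square of a real bandlimited function is determined by its samples at twice the Nyquist rate; compare \cite{Tha}. In a complex space two orthonormal bases cannot \cite[Proposition 3]{LOPT}. We show that neither dropping orthogonality nor adding finitely many vectors helps.

Two topological results are needed. The first is the theorem of Hopf \cite{Hop}: if a bilinear map $\mathbb R^a\times\mathbb R^b\to\mathbb R^N$ is nonzero on every pair of nonzero vectors, then $\binom Nk$ is even whenever $N-a<k<b$. The second is the bound of \cite{HMW}: there is an absolute constant $C_0$ such that a family doing phase retrieval in $\mathbb C^z$, $z\ge2$, has at least $4z-C_0\log z$ vectors.

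\begin{theorem}\label{tworiesz}
In an infinite dimensional complex Hilbert space, the union of two near-Riesz bases never does phase retrieval.
\end{theorem}

\begin{proof}
The union consists of two Riesz bases $(g_i)$ and $(h_i)$ and of $m<\infty$ further vectors. Suppose that it does phase retrieval. For a vector $f$ in the union put
\[
\omega_f(x,y)=\operatorname{Im}\big(\langle x,f\rangle\overline{\langle y,f\rangle}\big).
\]
If $\omega_f(x,y)=0$ for every $f$, then $|\langle x+iy,f\rangle|=|\langle x-iy,f\rangle|$ for every $f$. So $x+iy=e^{2i\theta}(x-iy)$ for some real $\theta$, that is, $x\sin\theta=y\cos\theta$. Thus $x$ and $y$ are linearly dependent over $\mathbb R$.

Let $n=2^{s-1}+1$, where $s$ is a large integer. Let $V$ and $W$ be the spans of the first $n$ vectors of the dual bases of $(g_i)$ and $(h_i)$ respectively. Then $V\perp g_i$ and $W\perp h_i$ for $i>n$. So on $V\times W$ all the forms $\omega_f$ vanish, except those belonging to a set $\mathcal F$ of $N=2n+m$ vectors.

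Put $Z=V\cap W$ and $z=\dim_{\mathbb C}Z$, and let $W'$ be a complement of $Z$ in $W$. Nonzero vectors $x\in V$ and $y\in W'$ are linearly independent. Hence the real bilinear map
\[
(\omega_f)_{f\in\mathcal F}:V\times W'\longrightarrow\mathbb R^N
\]
is nonzero on every pair of nonzero vectors. Apply Hopf's theorem with $a=2n$, $b=2(n-z)$ and $k=m+2$. We have $N-a=m<k$, and $\binom Nk=\binom{2^s+k}k$ is odd once $2^s>k$. It follows that $b\le k$, that is,
\[
z\ge n-1-m/2 .
\]
Every vector of the union outside $\mathcal F$ is orthogonal to $Z$. So the projections of the $N$ vectors of $\mathcal F$ onto $Z$ do phase retrieval in $Z$, and
\[
2n+m\ge4z-C_0\log z\ge4n-4-2m-C_0\log n .
\]
This is false for large $s$.
\end{proof}

The conclusion fails as soon as one of the two bases is replaced by a frame of any redundancy greater than one.

\begin{theorem}\label{oneplus}
Let $(e_k)$ be an orthonormal basis of $H$ and let $A>1$. For the generic unit norm tight frame $(f_i)$ with bound $A$, the union of $(e_k)$ and $(f_i)$ is injective on $\mathcal S_\infty$. In particular, it does state retrieval and phase retrieval.
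\end{theorem}

\begin{proof}
Use the given basis to define $H_0$, and take $d_i=1/A$. Consider a partial frame with $\|S\|<1-\varepsilon$ and a unit vector $v\in H_0$. Choose $k$ with $\theta=1+(1-\varepsilon)/k<A$. Let $\Pi$ be the projection onto the span of $k$ fresh basis vectors, and take $g_0,\dots,g_k$ as in \eqref{block}. Lemma \ref{insert} applies with $S'=\theta\Pi$. Since $\Pi\in\mathcal L(e)$, the partial frame can be continued to an $f\in\mathcal B(d)$ with $vv^*\in\mathcal L(e)+\mathcal L(f)$. Hence for every $\delta>0$ the open set
\[
\{f\in\mathcal B(d):\dist_1(vv^*,\mathcal L(e)+\mathcal L(f))<\delta\}
\]
is dense. The proof is completed by Baire's theorem and H\"older's inequality, as in Theorem \ref{generic}(a).
\end{proof}

\end{document}
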